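# TRADING WEIGHT FOR WIDTH IN DEPTH-2 NEURAL NETWORKS UNDER WELL-CONDITIONED LOG-CONCAVE AND SMOOTHED PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many lower bounds for depth-2 neural networks assume that the weights are bounded. Where this assumption has been removed, the argument is tailored to a particular target function or to piecewise linear activations.

We remove it for all bounded Lipschitz targets at once, over a large class of input distributions. Let the input density $e^{-V}$ be centered and satisfy $I\preceq\nabla^2V\preceq\kappa I$. Suppose that a depth-2 network of width $n$, with arbitrary weights and arbitrary square-integrable neurons, approximates an $L$-Lipschitz function $f:\mathbb R^d\to[-1,1]$ with $L_2$-error $\eta$. We show that a depth-2 sigmoidal network with weights $\mathrm{poly}(M)$ and width $(nM)^{O(\kappa\log^2M)}$ achieves error $\eta+\epsilon$, where $M=\mathrm{poly}(d,\kappa,L,1/\epsilon,\log n)$. So does a trigonometric sum whose coefficients have total mass at most this width, which gives a converse to Barron's theorem. The overhead is also quasi-polynomial for every bounded product distribution, including the Boolean cube, after adding Gaussian noise of any fixed variance.

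## 1 INTRODUCTION

The expressive power of a neural network is limited by its depth, its width and the magnitude of its weights. In this paper, we ask whether the last of these is a separate resource at depth 2, or whether it can be traded for width.

Barron (1993) shows that a function whose Fourier transform has small total mass is well approximated by a small depth-2 network with small weights. Many lower bounds run this argument backwards: the target has little correlation with any one neuron, and hence with any combination of neurons with small coefficients. The separations between depth 2 and depth 3 by Daniely (2017), Safran et al. (2025) and Bortolotto et al. (2026) all need a bound on the weights or on the norms of individual neurons.

Deshpande et al. (2018) prove a separation for sigmoidal networks that holds over a large class of input distributions. They argue that results on expressive power should survive a change of distribution. Their proof needs polynomially bounded weights, a restriction they would like to remove.

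Some lower bounds do allow arbitrary weights. Eldan & Shamir (2016) and Venturi et al. (2022) use densities with special Fourier structure, and Zhu & Ren (2026) treat specific targets under two specific product distributions. These results do not say whether some other target might be easy with huge weights and hard with small ones.

Vardi & Shamir (2020) give a general answer for ReLU networks, at a price in depth. Under mild conditions, a network of depth $k$ can be simulated with polynomial weights at depth $3k+3$. This turns depth 2 into depth 9, so it cannot transfer a lower bound for depth 2.

Appendix E discusses other related work.

Smooth activations make the question harder. A ReLU with a large coefficient leaves a large kink. Sigmoids with huge coefficients can instead cancel to high order everywhere, and finite differences of sigmoids produce every polynomial of a linear form. We would like to know whether such cancellations let a small network approximate functions far outside Barron's class, and to know this for many input distributions.

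## 2 OUR RESULTS

We show that they do not, up to a quasi-polynomial factor. Consider any bounded Lipschitz target and any input distribution in the class defined in Section 3, with its parameters fixed. Up to quasi-polynomial factors and an additive $\epsilon$ in the error, three quantities agree:

- the width needed at depth 2 with arbitrary activations and weights;
- the width needed at depth 2 with sigmoids and polynomially bounded weights;
- the Fourier mass needed by a trigonometric approximation.

Consequently, every superquasipolynomial lower bound that holds for all polynomial weight bounds implies one with no restriction on weights or activations.

The class contains all well-conditioned log-concave densities. It also contains densities with exponentially many modes, such as the noisy Boolean cube. We assume no symmetry, no product structure and no knowledge of the orthogonal polynomials of the distribution. To our knowledge, no result of this kind has been published for smooth activations, even for Gaussian inputs.

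## 3 REMOVING LARGE WEIGHTS FOR GENERAL INPUT DISTRIBUTIONS

Let $\mu=e^{-V}$ be a probability density on $\mathbb R^d$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $|\cdot|$ for the Euclidean norm. A *depth-2 network of width $n$* is a function
$$F(x)=\sum_{i=1}^n\varphi_i(\langle w_i,x\rangle),$$
where the $\varphi_i:\mathbb R\to\mathbb R$ are arbitrary, subject only to each summand lying in $L_2(\mu)$. It is *sigmoidal* if $\varphi_i(u)=a_i\sigma(u+b_i)$, where $\sigma(u)=1/(1+e^{-u})$.

For $t\ge0$ and $\theta\in\mathbb R^d$, let $\mu_{t,\theta}$ be the probability density proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}\mu(x)$. We call these the *tilts* of $\mu$, and set $a(t)=\sup_\theta\|\mathrm{Cov}(\mu_{t,\theta})\|_{\rm op}$. For $\kappa\ge1$, we call $\mu$ *$\kappa$-regular* if it has mean zero and satisfies two conditions:

- $V$ is $C^2$, and $-\kappa I\preceq\nabla^2V\preceq\kappa I$.
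- All the tilts exist, and $a(t)\le1$ for every $t\geq0$.

Define $\Gamma=\exp\int_0^{2\kappa}a(t)\,dt$, so that $\Gamma\le e^{2\kappa}$. By Brascamp & Lieb (1976), if $\nabla^2V\succeq\alpha I$ and $t+\alpha>0$, then $a(t)\le1/(t+\alpha)$. Hence $\Gamma\le2e\kappa$ whenever a $\kappa$-regular $\mu$ is log-concave.

Here are two families of examples. First, every centered density with $I\preceq\nabla^2V\preceq\kappa I$ is $\kappa$-regular.

Second, let $Z$ have independent centered coordinates in $[-1,1]$, let $G$ be a standard Gaussian vector, and let $0<\beta\le1$. Then $(Z+\beta G)/\sqrt2$ is $(2/\beta^4)$-regular. Indeed, every tilt of $Z$ has covariance at most $I$. Under a tilt of $Z+\beta G$, the vector is a contraction of a tilt of $Z$ plus an independent Gaussian of covariance at most $\beta^2I$. Finally, the potential of $Z+\beta G$ has Hessian $\beta^{-2}I-\beta^{-4}\mathrm{Cov}(Z\mid Z+\beta G=x)$.

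**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $\mu$ be $\kappa$-regular, let $f:\mathbb R^d\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $0<\epsilon\le1$. Suppose that a depth-2 network $F$ of width $n$ satisfies $\|f-F\|\le\eta$. Put*
$$M=C_0\,d\,\kappa\,\Gamma\,(L/\epsilon)\log(3n),\qquad W=(nM)^{C\,\Gamma\log^2M}.$$
*Then $f$ is within $\eta+\epsilon$ in $L_2(\mu)$ of each of the following:*

*(a) a finite sum $T(x)=\sum_jc_j\cos(\langle\xi_j,x\rangle+\phi_j)$ with $\sum_j|c_j|\le W$ and $|\xi_j|\le M^9$;*

*(b) a depth-2 sigmoidal network of width at most $W$, with $|w_i|,|b_i|\le M^{12}$ and $|a_i|\le1$.*

*In particular, if $n,L,1/\epsilon$ are polynomial in $d$, then $W$ is quasi-polynomial in $d$ whenever $\kappa$ is constant, and whenever $\mu$ is log-concave and $\kappa=\mathrm{polylog}(d)$.*

Conversely, random sampling turns the sum in (a) into a network with $\lceil W^2/\epsilon^2\rceil$ cosine neurons and additional error $\epsilon$. This gives the equivalence stated in Section 2.

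**Corollary 2.** *Let $\mu$ and $f$ be as in Theorem 1.*

*(a) Let $\kappa$ be constant and $L,1/\epsilon\le\mathrm{poly}(d)$. Suppose that, for every polynomial bound on the weights, depth-2 sigmoidal networks need width $2^{\Omega(d)}$ to reach error $\eta+\epsilon$. Then all depth-2 networks need width $2^{\Omega(d/\log^2d)}$ to reach error $\eta$.*

*(b) Suppose that $|\int f(x)e^{i\langle\xi,x\rangle}\mu(x)\,dx|\le\delta$ for all $\xi$. Then every depth-2 network $F$ of width $n$ satisfies $(\|f-F\|+\epsilon)^2\ge\|f\|^2-2W\delta$.*

*Proof.* For (a), we may assume $n\le2^d$. Then $M=\mathrm{poly}(d)$ and $\Gamma=O(1)$, and Theorem 1(b) forces $W\ge2^{\Omega(d)}$. For (b), expand $\|f-T\|^2$ and use $|\int fT\mu|\le W\delta$. □

**Remark.** The new weights cannot be bounded independently of $L$. The lower bound of Deshpande et al. (2018) shows that when the weights are far below the frequency of the target, even exponential width does not help. Theorem 1 concerns the opposite regime: past a polynomial threshold, larger weights save at most a quasi-polynomial factor in width.

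**Remark.** Smoothness of the density is used in an essential way. The theorem covers the uniform distribution on a cube only after adding noise, and it does not cover general convex bodies or the whole class of Deshpande et al. (2018). It does extend to any density $\mu'$ with $\alpha\mu\le\mu'\le\alpha'\mu$ for a regular $\mu$, with error $\sqrt{\alpha'/\alpha}\,\eta+\sqrt{\alpha'}\,\epsilon$. We do not prove that the quasi-polynomial loss is necessary.

The proof combines four ingredients.

(i) Proposition 3 replaces $F$ by a polynomial in a translation-invariant space of dimension $n\cdot\mathrm{poly}(M)$.

(ii) Lemma 4 and Proposition 5 show that every polynomial in this space is an exact combination of a few of its own band-pass filtered versions. The coefficients are quasi-polynomial, however badly the neurons cancel.

(iii) A smooth cutoff removes the region where these filtered versions are large.

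(iv) Proposition 6 shows that what remains of each one is close to a sinusoid times a low-degree polynomial.

## REFERENCES

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *FOCS*, 2016.

A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

A. Deshpande, N. Goyal, and S. Karmalkar. Depth separation and weight-width trade-offs for sigmoidal neural networks. In *ICLR Workshop Track*, 2018.

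R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geometric and Functional Analysis*, 32, 2022.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 32, 2023.

H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1, 1985.

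N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In *COLT*, 2025.

Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In *NeurIPS*, 2020.

L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *Journal of Machine Learning Research*, 23, 2022.

Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

## A PROOF OF THEOREM 1

Throughout the appendices, $X\sim\mu$, and $G,G'$ are standard Gaussian vectors, all independent. Constants in $O(\cdot)$ are absolute.

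We use only that $M$ exceeds $d\kappa\Gamma(L/\epsilon)\log(3n)$ by a large enough absolute factor. It therefore suffices to obtain error $\eta+11\epsilon$, and we may use inequalities such as $O(M\log^3M)\le M^2$. We assume $\eta\le1$, since otherwise the zero function works. Thus $\|F\|\le2$. Set
$$R=M^2,\qquad\mathbb B=\{x:|x|\le R\},\qquad D=\lceil M^{16}\rceil,\qquad s=\frac1{4\sqrt\kappa}.$$
Let $\mathcal V$ be the complex span of the polynomials $\langle w_i,x\rangle^j$ for $i\le n$ and $0\le j\le D$. This space is translation-invariant, and its dimension $r$ is at most $n(D+1)$. Let $q$ be the power of two in $[M^2,2M^2)$, and put
$$A=2r^{(\log_2q)/2}=(nM)^{O(\log M)}.$$

We record two consequences of regularity. The logarithm of the Laplace transform of $\mu$ has Hessian at most $I$, so $\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$. Averaging over $\theta=G/\sqrt2$ gives
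$$\mathbb Ee^{|X|^2/4}\le2^{d/2},\qquad\text{and hence}\qquad\mu(\mathbb B^c)\le e^{-M^4/5}.\tag{1}$$
Next, $2V(x-h)\ge V(x)+V(x-2h)-\kappa|h|^2$, so $\int\mu(x-h)^2/\mu(x)\,dx\le e^{\kappa|h|^2}$. By Cauchy–Schwarz, for every $\varphi\in L_2(\mu)$ and every $h\in\mathbb R^d$,
$$\mathbb E|\varphi(X+h)|\le e^{\kappa|h|^2/2}\|\varphi\|.\tag{2}$$

*Proof of Theorem 1.* Proposition 3 gives a real polynomial $P\in\mathcal V$ with
$$\|(P-f)1_{\mathbb B}\|\le\eta+3\epsilon,\qquad\mathbb E\big[1_{\mathbb B}(X)\,|P(X+h)|\big]\le5e^{2\kappa|h|^2}\ \text{ for all }h.\tag{3}$$

**Step 1: local size of $P$.** Define
$$S(x)=\sup_h|P(x+h)|e^{-2\kappa|h|^2},\qquad N(x)=\big(\mathbb E\,P(x+sG)^2\big)^{1/2}.$$
Proposition 5(a), applied to $P(x+\cdot)$, bounds $S(x)$ by a sum over $r$ shifts that do not depend on $x$. With (3), this gives $\mathbb E[1_{\mathbb B}(X)S(X)]\le5r$. By Markov's inequality and (1), the closed set
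$$K=\{x\in\mathbb B:S(x)\le5r/\epsilon^2\}$$
satisfies $\mu(K^c)\le2\epsilon^2$. If $K$ is empty, then $2\epsilon^2\geq1$ and the zero function suffices, so assume it is not.

Apply Lemma 4(b) to $P(x+\cdot)^2$, with $t=s^2$, degree $2D$ and rank $r^2$. For every $x$ and $x'$ we get
$$N(x)\le A\sup_h|P(x+h)|e^{-4\kappa|h|^2}\le A\,S(x')\,e^{4\kappa|x-x'|^2}.$$
The second inequality uses $|h+x-x'|^2\le2|h|^2+2|x-x'|^2$. Taking $x'$ to be a nearest point of $K$,
$$N(x)\le(5rA/\epsilon^2)\,e^{4\kappa\,\mathrm{dist}(x,K)^2}.\tag{4}$$

**Step 2: a bounded substitute for $P$.** By Proposition 5(b), there are $|m_j|\le A$ and $|\zeta_j|\le3\sqrt D$ such that
$$P(x)=\sum_{j=1}^rm_j\,\mathbb E\big[P(x+sG)e^{-i\langle\zeta_j,G\rangle}\big].$$
Let $\Lambda=50(rA)^3/\epsilon^5$. Let $H(x)$ be the right-hand side with $P$ replaced by $P1_{\{|P|\le\Lambda\}}$. Then
$$|H|\le rA\Lambda,\qquad|P(x)-H(x)|\le rA\,N(x)^2/\Lambda.\tag{5}$$
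Moreover,
$$H(x)=\sum_{j=1}^rm_j\,e^{i\langle\zeta_j,x\rangle/s}\,\Phi_j(x),\qquad\Phi_j(x)=\mathbb E\,u_j(x+sG),$$
where $u_j(z)=P(z)1_{\{|P(z)|\le\Lambda\}}e^{-i\langle\zeta_j,z\rangle/s}$ is bounded by $\Lambda$. Note that
$$\log(rA\Lambda/\epsilon)=O(\log(nM)\log M)=O(M\log M).$$

**Step 3: a smooth cutoff.** Let $\tau^2=1/(65\kappa)$ and $Y=X+\tau G$. Given $Y=y$, the law of $X$ is $\mu_{65\kappa,\,65\kappa y}$, whose potential has Hessian at least $64\kappa I$. Let $\mathcal Y$ be the set of $y$ for which this law gives $K$ mass at least $1/2$. By Markov's inequality, $\Pr[Y\notin\mathcal Y]\le4\epsilon^2$.

For $y\in\mathcal Y$, Gaussian concentration for strongly log-concave measures (Bakry & Ledoux, 1996) gives
$$\Pr[\mathrm{dist}(X,K)\ge u\mid Y=y]\le e^{-32\kappa u^2}.$$
Hence $\mathbb E[e^{16\kappa\,\mathrm{dist}(X,K)^2}\mid Y=y]\le2$. By (4) and (5),
$$\mathbb E\big[1_{\mathcal Y}(Y)\,|P(X)-H(X)|^2\big]\le2\,(rA/\Lambda)^2\,(5rA/\epsilon^2)^4\le\epsilon^2.\tag{6}$$

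Let $\chi(x)=\Pr[x+\tau G\in\mathcal Y]$. Jensen's inequality bounds $\|\chi H-f\|$ by the $L_2$-norm of $1_{\mathcal Y}(Y)H(X)-f(X)$. We split this according to three events.

- On $\{Y\in\mathcal Y,\ X\in\mathbb B\}$, the norm is at most $\epsilon+(\eta+3\epsilon)$, by (6) and (3).
- On $\{Y\in\mathcal Y,\ X\notin\mathbb B\}$, it is at most $(rA\Lambda+1)e^{-M^4/10}\le\epsilon$, by (5) and (1).
- On $\{Y\notin\mathcal Y\}$, it is at most $2\epsilon$, since $|f|\le1$.

Therefore
$$\|\chi H-f\|\le\eta+7\epsilon.\tag{7}$$

**Step 4: low-degree polynomials.** Since $\tau\le s$, we can write $\Phi_j(x)=\mathbb E\,\tilde u_j(x+\tau G)$ with $|\tilde u_j|\le\Lambda$. The vectors $(G\pm G')/\sqrt2$ are independent standard Gaussians. So $\chi(x)\Phi_j(x)=\mathbb E\,\psi_j(x+\tau G/\sqrt2)$, where
$$\psi_j(y)=\mathbb E\big[1_{\mathcal Y}(y+\tau G'/\sqrt2)\,\tilde u_j(y-\tau G'/\sqrt2)\big],\qquad|\psi_j|\le\Lambda.$$

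Apply Proposition 6 with $t=2/\tau^2=130\kappa$. For $u\ge2\kappa$ we have $a(u)\le1/(u-\kappa)$, so $\exp\int_0^{2t}a\le259\,\Gamma$. For a large enough absolute constant $C_1$, set
$$k=\lceil C_1\Gamma\log(nM)\log M\rceil=O(M\log^2M).$$
We obtain polynomials $p_j$ of degree at most $k$ with $\|p_j\|\le\Lambda$ and $\|\chi\Phi_j-p_j\|\le\epsilon/(rA)$.

Lemma 7 replaces each $p_j$ by a trigonometric sum $\tilde p_j$, with additional error $e^{-M^3}\Lambda\le\epsilon/(rA)$. Put
$$T(x)=\mathrm{Re}\sum_{j=1}^rm_j\,e^{i\langle\zeta_j,x\rangle/s}\,\tilde p_j(x).$$
By (7), $\|T-f\|\le\eta+9\epsilon$. The frequencies of $T$ have norm at most $12\sqrt{\kappa D}+M^4\le M^9$. Its coefficients have total mass at most
$$W_0=rA\Lambda M^{O(k)}=(nM)^{O(\Gamma\log^2M)}\le e^{M^3}.$$
This proves (a). Lemma 8 now gives (b), with error $\eta+11\epsilon$. □

## B DEPTH-2 NETWORKS AND RIDGE POLYNOMIALS

### B.1 Replacing the network by a polynomial

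The first step must not use any bound on individual neurons, so we apply a linear operator to the network as a whole. The proof is in Appendix D.

**Proposition 3.** *There is a real polynomial $P\in\mathcal V$ satisfying (3).*

### B.2 A doubling inequality

Say that a polynomial $Q$ has *rank at most $r'$* if $Q(x+x')=\sum_{i\le r'}a_i(x)b_i(x')$ for some polynomials $a_i,b_i$. Every $Q\in\mathcal V$ has rank at most $r$, by translation invariance. Rank is submultiplicative under products.

For a general polynomial, a Gaussian average can exceed the corresponding weighted supremum by a factor exponential in $d$. Low rank makes this factor quasi-polynomial.

**Lemma 4.** *Let $Q$ be a complex polynomial on $\mathbb R^d$ of degree at most $D'\geq1$ and rank at most $r'$. Let $t>0$ and $S=\sup_x|Q(x)|e^{-|x|^2/2t}$.*

*(a) If $|x|\ge3\sqrt{tD'}$, then $|Q(x)|e^{-|x|^2/2t}\le Se^{-|x|^2/8t}$.*

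*(b) If $q$ is a power of two with $q\ge d\log(24qD')$, then $\mathbb E|Q(\sqrt t\,G)|\le2\,r'^{\,(\log_2q)/2}\,S$.*

*Proof.* By scaling, assume $t=1$.

(a) On the ball of radius $\sqrt{D'}$ we have $|Q|\le Se^{D'/2}$. Let $v=|x|/\sqrt{D'}\ge3$. Chebyshev's growth bound on the line through $0$ and $x$ gives $|Q(x)|\le(2v)^{D'}Se^{D'/2}$. The claim follows since $\log(2v)+1/2\le3v^2/8$ for $v\ge3$.

(b) Let $U,U'$ be independent copies of a nondegenerate Gaussian vector, and let $\Psi$ be a polynomial of rank at most $\varrho$. Take a singular value decomposition
$$\Psi(x+x')=\sum_{i\le\varrho}\lambda_ia_i(x)b_i(x'),$$
in which $\{a_i\}$ and $\{b_i\}$ are families of polynomials orthonormal for the law of $U$. This is an identity of polynomials, so we may set $x'=x$. By Cauchy–Schwarz,
$$\mathbb E|\Psi(2U)|\le\sum_i\lambda_i\le\sqrt\varrho\,\big(\mathbb E|\Psi(U+U')|^2\big)^{1/2}.\tag{8}$$

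Define $J_p=(\mathbb E|Q(G/\sqrt p)|^p)^{1/p}$. Apply (8) with $\Psi=Q^p$, $\varrho=r'^{\,p}$ and $U\sim N(0,I/4p)$. Then $2U\sim N(0,I/p)$ and $U+U'\sim N(0,I/2p)$. Taking $p$-th roots gives
$$J_p\le\sqrt{r'}\,J_{2p}.$$
Hence $J_1\le r'^{\,(\log_2q)/2}J_q$. Finally, splitting the integral at radius $3\sqrt{D'}$ and using (a),
$$J_q^q=\Big(\frac q{2\pi}\Big)^{d/2}\int\big(|Q(x)|e^{-|x|^2/2}\big)^q\,dx\le S^q\Big[\Big(\frac q{2\pi}\Big)^{d/2}(6\sqrt{D'})^d+2^d\Big]\le S^q(24qD')^{d/2}.$$
The assumption on $q$ gives $J_q\le2S$. □

Our choice $q\in[M^2,2M^2)$ satisfies the assumption for every $D'\le2D$.

### B.3 A few shifts and a few frequencies suffice

**Proposition 5.** *(a) There are $h_1,\dots,h_r\in\mathbb R^d$ such that every $Q\in\mathcal V$ satisfies*
$$\sup_h|Q(h)|e^{-2\kappa|h|^2}\le\sum_{j=1}^r|Q(h_j)|e^{-2\kappa|h_j|^2}.$$
*(b) There are $m_j\in\mathbb C$ and $\zeta_j\in\mathbb R^d$, with $|m_j|\le A$ and $|\zeta_j|\le3\sqrt D$, such that every $Q\in\mathcal V$ and every $x$ satisfy*
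$$Q(x)=\sum_{j=1}^rm_j\,\mathbb E\big[Q(x+sG)e^{-i\langle\zeta_j,G\rangle}\big].$$

*Proof.* We use the classical choice of Auerbach bases and Fekete points. Let $\{\ell_z\}_{z\in\mathbb R^d}$ be a continuous family of linear functionals that spans $\mathcal V^*$ and tends to zero as $|z|\to\infty$. Choose $z_1,\dots,z_r$ to maximize $|\det(\ell_{z_1},\dots,\ell_{z_r})|$, and let $Q_1,\dots,Q_r\in\mathcal V$ be the dual basis. By Cramer's rule and maximality,
$$Q=\sum_j\ell_{z_j}(Q)\,Q_j\ \text{ for all }Q\in\mathcal V,\qquad\sup_z|\ell_z(Q_j)|=\ell_{z_j}(Q_j)=1.\tag{9}$$
Taking $\ell_h(Q)=Q(h)e^{-2\kappa|h|^2}$ proves (a).

For (b), take
$$\ell_\zeta(Q)=\mathbb E\big[Q(sG)e^{-i\langle\zeta,G\rangle}\big]=e^{-|\zeta|^2/2}\,\widetilde Q(\zeta),\qquad\widetilde Q(\zeta)=\mathbb E\,Q(sG-is\zeta).$$
The polynomial $\widetilde Q$ lies in $\mathcal V$. Its top-degree part is a nonzero multiple of that of $Q$, so these functionals span $\mathcal V^*$.

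The law of $G-iG'$ is invariant under multiplication by unit complex numbers. Hence $Q(0)=\mathbb E\,Q(s(G-iG'))=\mathbb E\,\widetilde Q(G')$, and Lemma 4(b) with $t=1$ gives
$$|Q(0)|\le A\sup_\zeta|\ell_\zeta(Q)|.$$
By (9), the numbers $m_j=Q_j(0)$ satisfy $|m_j|\le A$, and $Q(0)=\sum_jm_j\ell_{\zeta_j}(Q)$ for all $Q\in\mathcal V$. Apply this identity to $Q(x+\cdot)$. Finally, $\zeta_j$ maximizes $|\widetilde Q_j(\zeta)|e^{-|\zeta|^2/2}$, so $|\zeta_j|\le3\sqrt D$ by Lemma 4(a). □

## C POLYNOMIAL APPROXIMATIONS TO SMOOTHED FUNCTIONS

Under a Gaussian distribution, smoothing a bounded function makes its Hermite coefficients decay exponentially. We need the same rate of polynomial approximation under every regular distribution, with no loss depending on $d$. The proof uses the stochastic localization of Eldan (2013). The differential inequality in it is a variant of the monotonicity of Rayleigh quotients found by Klartag & Putterman (2023) and used by Klartag & Lehec (2022).

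**Proposition 6.** *Let $\mu$ be $\kappa$-regular, let $\psi:\mathbb R^d\to\mathbb C$ be bounded and measurable, and let $t>0$. Put $\Phi(x)=\mathbb E\,\psi(x+G/\sqrt t)$ and $\Gamma'=\exp\int_0^{2t}a(u)\,du$. The orthogonal projection $p$ of $\Phi$ onto polynomials of degree at most $k$ in $L_2(\mu)$ satisfies*
$$\|\Phi-p\|\le2\cdot2^{-(k+1)/(2\Gamma')}\sup|\psi|.$$

*Proof.* It suffices to treat real $\psi$ and prove the bound without the leading factor $2$. Let $g=\Phi-p$, and assume $g\ne0$. The function $g$ has polynomial growth and is orthogonal to all polynomials of degree at most $k$.

Let $B_u$ be a Brownian motion independent of $X$, and set $\theta_u=uX+B_u$. Given the path of $\theta$ up to time $u$, the law of $X$ is $\mu_{u,\theta_u}$. Define
$$\varphi_u(\theta)=\int g\,\mu_{u,\theta},\qquad\mathcal E(u)=\mathbb E\,\varphi_u(\theta_u)^2\le\|g\|^2.$$
Since $\Phi(X)=\mathbb E[\psi(\theta_t/t)\mid X]$,
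$$\|g\|^2=\mathbb E[g(X)\Phi(X)]=\mathbb E[\varphi_t(\theta_t)\,\psi(\theta_t/t)]\le\sqrt{\mathcal E(t)}\,\sup|\psi|.\tag{10}$$
It remains to show that $\mathcal E(t)\le2^{-(k+1)/\Gamma'}\|g\|^2$.

*Behavior near zero.* Put $Z_g(u,\theta)=\mathbb E[g(X)e^{\langle\theta,X\rangle-u|X|^2/2}]$, and define $Z_1$ likewise with $g$ replaced by $1$. Then $\varphi_u=Z_g/Z_1$. The density $\pi_u$ of $\theta_u$ equals $Z_1(u,\cdot)$ times the density of $N(0,uI)$. Jensen's inequality gives $Z_1\ge e^{-ud/2}$. With $X'$ an independent copy of $X$,
$$\mathcal E(u)\le e^{ud/2}\,\mathbb E\,Z_g(u,\sqrt u\,G)^2=e^{ud/2}\,\mathbb E\big[g(X)g(X')e^{u\langle X,X'\rangle}\big].$$
By (1), the last expectation is analytic near $u=0$. Its Taylor coefficients of orders $0,\dots,k$ vanish by orthogonality. Thus
$$\mathcal E(u)=O_g(u^{k+1})\quad\text{as }u\to0.\tag{11}$$

*A differential inequality.* Every tilt is subgaussian about its mean, and that mean is $1$-Lipschitz in $\theta$. So $\varphi_u$ and its derivatives grow polynomially in $\theta$, locally uniformly in $u$, while $\theta_u$ is subgaussian. This justifies the expectations and integrations by parts below.

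Write $\Sigma=\mathrm{Cov}(\mu_{u,\theta})$ and $v=\nabla\varphi_u=\mathrm{Cov}_{\mu_{u,\theta}}(g,x)$, evaluated at $\theta=\theta_u$. The basic identity of stochastic localization states that, for a Brownian motion $\widetilde B$ and any function $\omega$ of polynomial growth,
$$d\int\omega\,\mu_{u,\theta_u}=\big\langle\mathrm{Cov}_{\mu_{u,\theta_u}}(\omega,x),\,d\widetilde B_u\big\rangle.$$
Apply it to $g$, $gx$ and $x$, and use Itô's product rule. This gives $d\varphi=\langle v,d\widetilde B\rangle$ and $dv=\nabla^2\varphi\,d\widetilde B-\Sigma v\,du$. Hence
$$\mathcal E'=\mathbb E|v|^2,\qquad\mathcal E''=\mathbb E\|\nabla^2\varphi\|_F^2-2\,\mathbb E\langle v,\Sigma v\rangle.$$

Let $\mathcal L=\Delta+\langle\nabla\log\pi_u,\nabla\rangle$. We have $-\nabla^2\log\pi_u=I/u-\Sigma$. Integration by parts gives $\mathcal E'=-\mathbb E[\varphi\,\mathcal L\varphi]$, and Bochner's identity gives
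$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb E\langle v,(I/u-\Sigma)v\rangle=\mathcal E''+\mathcal E'/u+\mathbb E\langle v,\Sigma v\rangle.$$
By Cauchy–Schwarz,
$$(\mathcal E')^2\le\mathcal E\cdot\big(\mathcal E''+(1/u+a(u))\,\mathcal E'\big).\tag{12}$$

*Conclusion.* For $u>0$, uniqueness of Laplace transforms shows that $\varphi_u$ is not identically zero. It has mean zero, so it is not constant. Hence $\mathcal E$ and $\mathcal E'$ are positive.

Let $y(u)=u\,\mathcal E'(u)/\mathcal E(u)$. Inequality (12) says that $(\log y)'\ge-a$. Also $\limsup_{u\to0}y(u)\ge k+1$. Otherwise, integrating $\mathcal E'/\mathcal E=y/u$ would give $\mathcal E(u)\ge c\,u^{k+1-\delta}$ near zero for some $c,\delta>0$, contradicting (11).

Therefore $y(u)\ge(k+1)/\Gamma'$ on $(0,2t]$. Integrating $y(u)/u$ over $[t,2t]$ gives
$$\mathcal E(t)\le2^{-(k+1)/\Gamma'}\mathcal E(2t)\le2^{-(k+1)/\Gamma'}\|g\|^2.$$
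Together with (10), this finishes the proof. □

## D PROOFS OF THE REMAINING APPROXIMATIONS

We use Mehler's formula and Gaussian hypercontractivity, for which see Janson (1997).

**Proof of Proposition 3.** We first compare $\mu$ with a narrow Gaussian. Since $\mathbb E\nabla V(X)=0$ and $\nabla V$ is $\kappa$-Lipschitz,
$$|\nabla V(x)|\le\kappa(|x|+\sqrt d).$$
The ball of radius $2\sqrt d$ has mass at least $3/4$ and volume at most $(8\pi e)^{d/2}$. So it contains a point where $V\le3d$. Taylor's inequality at this point gives $V(x)\le16\kappa d+2\kappa|x|^2$. The density $\gamma$ of $N(0,I/4\kappa)$ therefore satisfies $\gamma\le e^{17\kappa d}\mu$. Every neuron lies in $L_2(\gamma)$, and $\|F\|_{L_2(\gamma)}\le2e^{9\kappa d}$.

Let $\rho=1-M^{-10}$ and $\beta^2=(1-\rho^2)/(4\kappa)$. Let $\Pi_j$ be the projection onto Hermite degree $j$ in $L_2(\gamma)$. Define
$$F_\rho(x)=\mathbb E\,F(\rho x+\beta G)=\sum_{j\ge0}\rho^j\Pi_jF(x),\qquad P=\sum_{j\le D}\rho^j\Pi_jF.$$
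The projection $\Pi_j$ sends a function of $\langle w,x\rangle$ to a polynomial of degree at most $j$ in $\langle w,x\rangle$. So $P\in\mathcal V$.

Let $K_j$ be the kernel of $\Pi_j$. Mehler's formula gives $\sum_j\rho^jK_j(x,x)\le(1-\rho^2)^{-d/2}e^{2\kappa|x|^2}$. By Cauchy–Schwarz and the choice of $D$,
$$|F_\rho(x)-P(x)|\le2e^{9\kappa d}\,\rho^{D/2}(1-\rho^2)^{-d/4}e^{\kappa|x|^2}\le\epsilon\,e^{\kappa|x|^2-2\kappa R^2}.$$
In particular,
$$|F_\rho(x+h)-P(x+h)|\le\epsilon\,e^{2\kappa|h|^2}\qquad\text{for }x\in\mathbb B\text{ and all }h.\tag{13}$$

Let $\nu$ be the sub-probability law of $\rho X+\beta G$ on the event $X\in\mathbb B$. Its density at $z$ is $\rho^{-d}\,\mathbb E[\mu(x)1_{\mathbb B}(x)]$, where $x=(z-\beta G)/\rho$. When $x\in\mathbb B$, we have $|\nabla V(x)|\le2\kappa R$ and
$$|z-x|\le\Delta:=M^{-8}+M^{-5}|G|.$$
It follows that
$$\nu(z)\le\mu(z)\,\rho^{-d}\,\mathbb E\,e^{2\kappa R\Delta+\kappa\Delta^2/2}\le(1+\epsilon)\,\mu(z).$$
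By Jensen's inequality and the Lipschitz property of $f$,
$$\|(F_\rho-f)1_{\mathbb B}\|\le\|F-f\|_{L_2(\nu)}+L\,\mathbb E\Delta\le\eta+2\epsilon.$$
By (2),
$$\mathbb E\big[1_{\mathbb B}(X)|F_\rho(X+h)|\big]\le\int|F(z+\rho h)|\,\nu(z)\,dz\le4e^{\kappa|h|^2/2}.$$
Combining these two bounds with (13) proves (3). □

**Lemma 7.** *Let $p$ be a polynomial of degree at most $k$, where $1\le k\le M^2$. There is a finite sum $\tilde p(x)=\sum_\xi c_\xi e^{i\langle\xi,x\rangle}$ with $|\xi|\le M^4$, $\sum_\xi|c_\xi|\le M^{O(k)}\|p\|$ and $\|p-\tilde p\|\le e^{-M^3}\|p\|$.*

*Proof.* Assume $\|p\|=1$. By (2), $\mathbb E|p(X+G/M)|\le\mathbb Ee^{\kappa|G|^2/2M^2}\le2$. So some $x_0\in\mathbb B$ satisfies $\mathbb E|p(x_0+G/M)|\le4$. Hypercontractivity then bounds the Gaussian $L_2$-norm of $z\mapsto p(x_0+z/M)$ by $e^{O(k)}$.

Expand this polynomial in the at most $(d+1)^k$ normalized Hermite polynomials of degree at most $k$. Each has monomial coefficients of total mass $(k+1)^{O(k)}$. Substituting $z=M(x-x_0)$ shows that the monomial coefficients of $p$ have total mass $M^{O(k)}$.

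Write $\arcsin y=\sum_{j\ge0}\alpha_jy^{2j+1}$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=\pi/2$. Put
$$\vartheta(u)=2R\sum_{j\le M^3}\alpha_j\sin^{2j+1}(u/2R).$$
This is a trigonometric sum with coefficient mass at most $\pi R$ and frequencies at most $2M$. For $|u|\le R$ we have $|\vartheta(u)-u|\le\pi R\,4^{-M^3}$.

Let $\tilde p(x)=p(\vartheta(x_1),\dots,\vartheta(x_d))$. It has the required frequencies and coefficient mass. On $\mathbb B$ we have $|p-\tilde p|\le M^{O(k)}4^{-M^3}$. Outside $\mathbb B$ we have $|p-\tilde p|\le M^{O(k)}|x|^k$, and (1) gives
$$\mathbb E\big[|X|^{2k}1_{\mathbb B^c}(X)\big]\le R^{2k}e^{-R^2/4}\,2^{d/2}.$$
Since $k\le M^2$, each region contributes at most $e^{-M^3}/2$ to $\|p-\tilde p\|$. □

**Lemma 8.** *Let $T(x)=\sum_jc_j\cos(\langle\xi_j,x\rangle+\phi_j)$, where $|\xi_j|\le M^9$ and $\sum_j|c_j|\le W_0$, with $1\le W_0\le e^{M^3}$. Then $T$ is within $2\epsilon$ in $L_2(\mu)$ of a depth-2 sigmoidal network of width $O(M^{24}W_0^2/\epsilon^2)$, with $|w_i|,|b_i|\le M^{12}$ and $|a_i|\le1$.*

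*Proof.* The logistic density $\sigma'$ has Fourier transform $c_0=\pi/\sinh\pi$ at frequency $1$. Thus
$$c_0\cos(u+\phi)=\int_{\mathbb R}\sigma'(u-b)\cos(b+\phi)\,db.$$
Restrict the integral to $|b|\le B:=M^{12}$. The error is at most $1$ for all $u$, and at most $2e^{-B/2}$ when $|u|\le B/2$. For $x\in\mathbb B$ we have $|\langle\xi_j,x\rangle|\le M^{11}\le B/2$. By (1), making this restriction in every term changes $T$ by at most $\epsilon$ in $L_2(\mu)$.

Integration by parts writes the restricted integral as
$$\sigma(u+B)\cos(\phi-B)-\sigma(u-B)\cos(\phi+B)-\int_{-B}^B\sigma(u-b)\sin(b+\phi)\,db.$$
So $T$ is within $\epsilon$ of a signed mixture of sigmoids with total mass $\mathfrak m\le(2B+2)W_0/c_0$.

We finish with Maurey's sampling argument, as in Barron (1993). Draw $n'=\lceil((2B+2)W_0/(c_0\epsilon))^2\rceil$ sigmoids independently from the normalized mixture, and give them coefficients $\pm\mathfrak m/n'$. These coefficients are at most $1$ in absolute value. The expected squared error is at most $\mathfrak m^2/n'\le\epsilon^2$, so some draw achieves error at most $\epsilon$. □

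## E OTHER RELATED WORK

Corollary 2(b) is a counterpart of the discriminator lemma of Hajnal et al. (1993), without its bound on the output weights. Goldmann et al. (1992) show that large weights in threshold circuits can be removed at the cost of one more layer, and that they can matter when the depth is fixed.

Shmalo (2026) proves a law of robustness for piecewise linear depth-2 networks with arbitrary weights. Zhu & Ren (2026) control cancellations between ReLUs by comparing their kinks along parallel lines. They also use a matrix test, on which every ridge function has rank one, to prove a lower bound for a particular target on the cube.

Our notion of rank is the dimension of the space of partial derivatives, as in Nisan & Wigderson (1997). It is usually used to show that one function is hard. Lemma 4 uses it in the other direction, to obtain a well-conditioned representation of every function of low rank.

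In one dimension, Chen et al. (2016) bound the values of a sparse exponential sum by its $L_2$-norm, with no assumption on gaps between its frequencies. Proposition 5(b) is a high-dimensional statement in the same spirit. Lemma 4(a) is a crude form of the restricted range inequality of Mhaskar & Saff (1985).
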